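# On the Cost of Saturation in Preference-Based Bandits with Hölder and Matérn Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bradley–Terry dueling bandits, with regret measured in utility. The utility has smoothness $\nu$ and norm at most $S$, either in a Hölder space or in a Matérn RKHS with non-integer $\nu$. The dimension $d$ is fixed. Recent guarantees move the saturation constant $\kappa=e^{\Theta(S)}$ into an additive term, which suggests that preferences are as informative as rewards. We ask how small that term can be made.

Up to logarithmic factors in $S$ and the horizon $T$, we show that the minimax regret is the direct-reward rate plus $S\min\{T^{d/(d+\nu)},S^q\}$ in three cases:

- On every disconnected compact arm set with non-empty interior, $q=d/\nu$.
- On the cube, $q=d(1-\nu)/(d+\nu(1-\nu))$ for Hölder utilities with $\nu<1$.
- On the cube, $q=0$ for Hölder utilities with $\nu\ge1$ and Matérn utilities with $\nu\ge1/2$.

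Thus, when $S$ is a suitable power of $T$, preferences can be polynomially worse than rewards, and deleting arms can make learning polynomially harder. In the third case, a known and well-chosen level of comparison noise gives polynomially smaller regret than exact comparisons.

## 1 Introduction

A learner in a preference-based bandit problem proposes two arms and is told which one won. Under the Bradley–Terry model, repeating a duel between arms of similar utility reveals their difference. If the utilities are far apart, the same arm wins almost every time, and the learner sees only their order. This effect is called saturation. It is strongest when the annotator is most reliable, because the scale $S$ of the utility is an inverse noise level.

Ben Yahmed, Abeille and Calauzènes (2026) bound the regret for general utility classes so that the saturation constant $\kappa$ multiplies only a lower-order term. They conclude that preferences and rewards are equally efficient statistically. Since $\kappa$ can be exponential in $S$, their bound leaves open whether this holds at horizons polynomial in $S$.

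We study that question for Matérn kernels, their main example with polynomial information gain, and for Hölder classes. The difficulty is that order information does not tell the learner when to stop exploring. A region that loses every duel may be far below the optimum. It may also be slightly below the optimum and contain an undiscovered peak. The cost of distinguishing these cases depends on the connectedness of the arm set and on the roughness of the utility.

## 2 Setting

**Notation.** Fix $d\ge1$ and $\nu>0$, and put $p=d/\nu$, $\alpha=\min\{\nu,1\}$ and $k=\lceil\nu\rceil-1$. Throughout, $S\ge1$, $T\ge1$ and $\Lambda=\log(3ST)$. We write $a\lesssim b$ if $a\le C\Lambda^Cb$, where $C$ depends only on $d$, $\nu$, the kernel and the arm set. We write $a\approx b$ if both directions hold. Finally, $\sigma(u)=1/(1+e^{-u})$.

**Problem formulation.** The arm set $\mathcal X\subset[0,1]^d$ is compact and has non-empty interior. The unknown utility $f$ belongs to $\mathcal F(S)$, the set of restrictions to $\mathcal X$ of functions on $\mathbb R^d$ with norm at most $S$. We consider two norms.

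- *Hölder.* The norm is the largest of the sup norms of the derivatives of order at most $k$ and the $(\nu-k)$-Hölder constants of the derivatives of order $k$.
- *Matérn*, with $\nu\notin\mathbb N$. This is the RKHS norm of a fixed Matérn-$\nu$ kernel. It is equivalent to the Sobolev norm of $H^{\nu+d/2}(\mathbb R^d)$ (Wendland, 2005, Chapter 10).

The learner knows $\mathcal X$, $\mathcal F(S)$ and $T$. Let $x^\star$ maximize $f$ on $\mathcal X$. The *gap* of an arm is $g(x)=f(x^\star)-f(x)$.

**Observation model.** In round $t$ the learner chooses $(x_t,x_t')$, and $x_t$ wins with probability $\sigma(f(x_t)-f(x'_t))$. The saturation constant is $\kappa=\sup_{x,x'}1/\dot\sigma(f(x)-f(x'))$. Its largest value over the class is $e^{\Theta(S)}$.

**Performance measure.** The regret is $\sum_{t\le T}(g(x_t)+g(x_t'))/2$, and $\mathfrak R^{\rm pref}$ denotes its minimax expectation over $\mathcal F(S)$. Under direct feedback, the learner plays one arm and observes its utility plus standard Gaussian noise. We denote the corresponding minimax regret by $\mathfrak R^{\rm rew}$. The benchmark rate is
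$$
\rho=S+S\,T^{1-\nu/d}+S^{\frac d{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}} .
$$

## 3 Related Work and Contributions

**Dueling bandits with smooth utilities.** Let $\gamma_T$ be the maximum information gain. For kernelized utilities, Xu et al. (2024) obtain regret $\widetilde O((\gamma_TT)^{3/4})$, and Pásztor et al. (2024) obtain $\widetilde O(\kappa^2\gamma_T\sqrt T)$. Kayal et al. (2025) reach $\widetilde O(\sqrt{\gamma_TT})$ for sufficiently large $T$, with regret measured in win probability. Ben Yahmed et al. (2026) state the bound $\widetilde O(\gamma_T\sqrt T+\kappa\gamma_T^3)$ and apply it to Matérn kernels with $\nu>3d/2$. Sharma et al. (2026) obtain the zooming rate for Lipschitz utilities under a bi-Lipschitz link. These results do not identify the joint dependence on $S$ and $T$.

**Saturation.** Di et al. (2025) remove $\kappa$ from the leading term for linear utilities, and Zhang et al. (2026) do so for general classes. Chen et al. (2025) obtain sample complexity polynomial in the reward range for online RLHF, by repeatedly improving the comparator. Exponential dependence is therefore known to be avoidable in some preference problems. Our question is which polynomial dependence is necessary.

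**Direct rewards.** The rate $\rho$ combines the familiar noisy and noise-free rates; see Bull (2011), Scarlett et al. (2017), Liu et al. (2021), and Iwazaki and Takeno (2025). We claim no novelty for it, and include a short proof to make the comparison self-contained.

**Earlier ideas that we use.** Our lower bounds make the learner hedge against a hidden peak, as in the adaptivity lower bounds of Locatelli and Carpentier (2018). Inferring many labels from a few sorted points is the idea behind the inference dimension of Kane et al. (2017). Measuring a large difference by counting barely noticeable ones goes back to Fechner (1860). Our counting procedure combines the interval clamping of local monotonicity reconstruction (Saks and Seshadhri, 2010) with randomized tree exploration (Knuth, 1975; Aldous and Vazirani, 1994).

**Main contributions.**

1. **The additive term on disconnected arm sets.** For both classes, the cost of saturation is at most of order $S^{1+d/\nu}$, up to logarithms. Every disconnected arm set in our setting attains this bound.
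2. **A new exponent on the cube.** For Hölder utilities with $\nu<1$, a random staircase separates preferences from rewards even on a convex arm set. We prove a matching upper bound.
3. **Equivalence at every scale.** On the cube, for Hölder $\nu\ge1$ or Matérn $\nu\ge1/2$, the two minimax regrets agree up to logarithms for all $S$ and $T$. Exact comparisons cannot achieve the corresponding noise-free rate.

## 4 Learning Process

**Measurements.** Let $\operatorname{clip}$ be the projection onto $[-2,2]$. To *measure* $(x,y)$ at tolerance $\tau\le1$, repeat the duel $\lceil50\tau^{-2}\log(2T^2)\rceil$ times. Return $\operatorname{clip}(\sigma^{-1}(\hat p))$, where $\hat p$ is the win frequency of $x$. We say that $x$ *beats* $y$ if the result is non-negative.

The map $\operatorname{clip}\circ\,\sigma^{-1}$ is $10$-Lipschitz. By Hoeffding's inequality, the result is within $\tau$ of $\operatorname{clip}(f(x)-f(y))$ with probability at least $1-T^{-2}$.

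We analyze an idealized run in which any result violating this bound is replaced by the exact clipped difference. It agrees with the real run for $T$ rounds with probability at least $1-1/T$, so the expected regrets differ by $O(S)$. The next three lemmas concern the idealized run.

**Lemma 1 (Sorting).** *Let $\tau>0$ and $\log n=O(\Lambda)$. Using $\lesssim n(1+\tau^{-2})$ duels among them, any $n$ arms can be ordered so that $f(z_i)\ge f(z_j)-\tau$ whenever $i<j$.*

**Representatives.** The next lemma replaces a set of arms by a short list. It approximates gaps multiplicatively, and so it needs only the signs of measurements.

**Lemma 2 (Compression).** *Let $A\subset\mathcal X$ and $1/(4T)\le\Delta\le S$. Using $\lesssim(S/\Delta)^p(1+\Delta^{-2})$ duels within $A$, one can find a set $Z\subset A$ with $|Z|\lesssim(S/\Delta)^p$ and a map $\pi:A\to Z$ such that*
$$
|f(x)-f(\pi x)|\le\tfrac13\,g(\pi x)+\Delta\qquad\text{for all }x\in A.\tag{1}
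$$

**Large gaps.** To discard a representative safely, the learner must certify that its gap exceeds a multiple of $\Delta$. Repeating one duel is too slow when $\Delta$ is large. On the cube, the learner can instead sample nearly tied pairs from a segment.

**Lemma 3 (Ladder test).** *Let $\mathcal X=[0,1]^d$ and $1\le G\le4S$. Let $x,y$ be arms with $g(x)\le G$, and put $D=f(x)-f(y)$. There are a number $D_0\lesssim G$ and a randomized test with answers* FAR *and* NEAR *such that, with probability at least $1-T^{-2}$:*

1. FAR *implies $D\ge G$, and* NEAR *implies $D<D_0$;*
2. *the test incurs regret $\lesssim SG^{1-\alpha}$.*

*For the Matérn class with $1/2\le\nu<1$, a variant satisfies item 1 and incurs regret $\lesssim ST^{1-\nu}$ within the horizon, with the same probability.*

## 5 Algorithm and Main Results

> **CLIMB** (Compression and Ladder-based elIMination for Bandits)
>
> **Input:** an initial accuracy $\Delta_1\in[1/4,S]$. Set $A=\mathcal X$.
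>
> For $\Delta=\Delta_1,\Delta_1/2,\dots$, while $\Delta\ge1/(4T)$:
>
> 1. Compress $A$ at accuracy $\Delta$ to obtain $(Z,\pi)$.
> 2. Sort $Z$ at tolerance $\Delta/2$ to obtain $z_1,\dots,z_n$.
> 3. If $\Delta\le1/4$, measure each $(z_1,z_i)$ at tolerance $\Delta$. Keep $z_i$ if the result is at most $3\Delta$.
> 4. If $\Delta>1/4$, run a binary search using the ladder test on $(z_1,z_i)$ with $G=4\Delta$. Treat index $1$ as NEAR and index $n+1$ as FAR. Find a NEAR index $i$ with $i+1$ FAR, and keep $z_1,\dots,z_i$.
> 5. Replace $A$ by $\{x\in A:\pi x\text{ was kept}\}$.
>
> Then play $(z_1,z_1)$. Stop as soon as $T$ duels have been played.

On a general arm set we take $\Delta_1=1/4$, so step 4 is never used. For short horizons we run steps 1 and 2 once and commit to $z_1$. Appendix C gives the tuning.

**Theoretical guarantees.**

**Theorem 1.** *In the setting of Section 2, for both classes and all $S,T\ge1$,*
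$$
\mathfrak R^{\rm rew}\approx\rho,\qquad
\rho\ \lesssim\ \mathfrak R^{\rm pref}\ \lesssim\ \rho+S\min\big\{T^{\frac d{d+\nu}},S^{d/\nu}\big\}.
$$
*Moreover,*
$$
\mathfrak R^{\rm pref}\ \approx\ \rho+S\min\big\{T^{\frac d{d+\nu}},\,S^{q}\big\}\tag{2}
$$
*in each of the following cases.*

| Case | Arm set | Class | $q$ |
|---|---|---|---|
| (a) | disconnected | Hölder or Matérn | $d/\nu$ |
| (b) | $[0,1]^d$ | Hölder, $\nu<1$ | $\dfrac{d(1-\nu)}{d+\nu(1-\nu)}$ |
| (c) | $[0,1]^d$ | Hölder, $\nu\ge1$; or Matérn, $\nu\ge1/2$ | $0$ |

In case (c), the extra term is $S\le\rho$, so $\mathfrak R^{\rm pref}\approx\mathfrak R^{\rm rew}$. In cases (a) and (b), at $T=\lceil S^{q(d+\nu)/d}\rceil$, the extra term exceeds each term of $\rho$ by a positive power of $S$.

For fixed $S$ and growing $T$, the two rates agree. Theorem 1 is therefore consistent with the asymptotic conclusion of Ben Yahmed et al. It shows that this conclusion need not hold uniformly in the utility scale.

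**Idea of proof.** The lower bounds compare three utilities. Under the first, a region lies about $\Delta$ below the optimum. Under the second, it lies about $S$ below. The third adds to the first one of about $(S/\Delta)^p$ possible peaks in that region. A learner that confuses the first two either searches the region, at cost $S(S/\Delta)^p$ under the second utility, or misses the peak, at cost $\Delta T$ under the third.

On a disconnected arm set, the first two utilities are confused as soon as $\Delta\ge\log(8T)$. On the cube, the utility must descend continuously, and the learner can inspect the descent. We hide it in sparse random steps on a slope of total height $\Delta$. An unsaturated duel spans a window of width about $1/\Delta$, in which a Hölder step can have height $S\Delta^{-\nu}$. We make the density of steps proportional to the depth already reached. Finding a step then costs about $S\Delta^{1-\nu}$ wherever the learner looks. Balancing this against $S(S/\Delta)^p$ gives the exponent in (b).

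Lemma 3 shows that no Hölder function hides a descent more effectively. The ladder test bisects a segment, splitting the utility difference into disjoint intervals, and follows a random sample of these intervals. Their reweighted total length is nearly a martingale, and the Hölder condition controls its variance.

## 6 Instantiation to Familiar Utility Classes

**Kernelized utility.** For every non-integer $\nu$ and every arm set in our setting, Theorem 1 gives
$$
\mathfrak R^{\rm pref}\ \lesssim\ S^{\frac d{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+S^{1+d/\nu}.
$$
The term $\kappa\gamma_T^3$ is thus replaced by a power of the worst-case $\log\kappa$. With this leading term, the exponent $1+d/\nu$ cannot be lowered on any disconnected arm set.

For example, take the Matérn-$5/2$ kernel with $d=1$ and $T=\lceil S^{7/5}\rceil$. On $[0,1]$, both kinds of feedback have minimax regret $\approx S$. Delete the open middle third. The regret with rewards remains $\approx S$, while the regret with preferences becomes $\approx S^{7/5}$.

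Deleting arms cannot increase $\kappa$, the covering numbers, or the locally sensitive eluder dimension of Ben Yahmed et al. Hence no general bound that depends on the problem only through $S$, $T$ and these quantities, and is non-decreasing in the latter, can be tight on $[0,1]$.

**Rough utility.** Take $\mathcal X=[0,1]$, $\nu=1/2$ and $T=\lceil S^{3/5}\rceil$. With rewards, the Hölder and Matérn classes both have minimax regret $\approx S^{13/10}$. With preferences, the Matérn rate is unchanged and the Hölder rate is $\approx S^{7/5}$.

**Exact comparisons.** An exact annotator reports the better arm and tosses a fair coin at ties.

**Corollary 1.** *In case (c), let $f\in\mathcal F(1)$. With an exact annotator, the minimax regret is $\approx T^{d/(d+\nu)}$. If instead $x$ wins with probability $\sigma(\beta(f(x)-f(x')))$, where $\beta=T^{(p+1)/2}$ is known, the minimax regret is $\approx1+T^{1-\nu/d}$.*

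For $\nu\ge d$, noise therefore reduces polynomial regret to polylogarithmic regret. The annotator's errors reveal the scale of the utility, which exact comparisons conceal.

## Conclusion and Future Work

We have determined the cost of saturation, up to logarithmic factors, for Hölder utilities on the cube, for Matérn utilities with non-integer $\nu\ge1/2$ on the cube, and for both classes on disconnected arm sets with interior. The rate remains open for Matérn utilities with $\nu<1/2$ on the cube, and for general connected arm sets. Our constants can grow exponentially with the number of monomials of degree at most $k$, and we make no claim of computational efficiency.

# Appendices

## A Preliminaries

### A.1 Standard facts about the classes

Let $\phi(x)\in[0,1]^m$ list the monomials of degree at most $k$. The following facts hold with $L=c_0S$, for a sufficiently large constant $c_0\ge2$.

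**(F1)** On $[0,1]^d$, we have $|f(x)-f(y)|\le L\|x-y\|_\infty^\alpha$. On each subcube of side $r$, some $\theta$ with $\|\theta\|_2\le L$ satisfies $|f-\theta^\top\phi|\le Lr^\nu$.

For the Hölder class this is Taylor's theorem. For the Matérn class, first apply the Sobolev embedding $H^{\nu+d/2}\subset C^\nu$, valid for non-integer $\nu$.

**(F2)** For each ball $B\subset\mathcal X$ there are $c_1\in(0,1/2]$ and $c_2>0$ with the following property. If $0<\Delta\le c_1S$, there are $K\ge\max\{8,c_2(S/\Delta)^p\}$ non-negative functions $b_1,\dots,b_K$ with disjoint supports in $B$, maximum $2\Delta$, and norm at most $S/2$.

Indeed, a fixed smooth bump, rescaled to height $2\Delta$ and radius $r\le1$, has norm $O(\Delta r^{-\nu})$ in either space. Take $r$ to be a large constant times $(\Delta/S)^{1/\nu}$.

**(F3)** For the Matérn class with $1/2\le\nu<1$, put $s=1/(1-\nu)$. For $x,y\in[0,1]^d$, the function $t\mapsto f(x+t(y-x))$ is absolutely continuous, and its derivative has $L^s[0,1]$ norm at most $L$.

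Indeed, the kernel restricted to a line is a one-dimensional Matérn-$\nu$ kernel, and restriction does not increase RKHS norms. The derivative along the line therefore has norm $O(S)$ in $H^{\nu-1/2}(\mathbb R)$, which embeds in $L^s(\mathbb R)$.

### A.2 Proof of Lemma 1

There is a sorting network on $n$ inputs of depth $h=O(\log^2(2n))$ (Batcher, 1968). Implement each comparator by a measurement at tolerance $\tau'=\min\{\tau,1\}/(2h)$.

The utilities of a comparator's outputs are within $\tau'$ of the maximum and minimum of its input utilities. An exact layer of comparators is $1$-Lipschitz in the sup norm. By induction, the final utilities are within $h\tau'\le\tau/2$ of the exactly sorted sequence. ∎

### A.3 Proof of Lemma 2

Put $\eta=\Delta/5$. By (F1), the cube can be partitioned into $O((S/\Delta)^p)$ cells, on each of which $|f-\theta^\top\phi|\le\eta$ for some $\|\theta\|_2\le L$. We treat each cell separately.

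**Construction.** Let $A_1$ be the part of $A$ in the cell, and let $\mathbb B$ be the unit ball of $\mathbb R^m$. Given $A_i\ne\emptyset$, define the symmetric convex set
$$
U_i=\operatorname{conv}\big((\phi(A_i)-\phi(A_i))\cup(\eta/L)\mathbb B\big).
$$
Call $x,y\in A_i$ *close* if $\phi(x)-\phi(y)\in U_i/4$.

Choose a maximal family of arms of $A_i$, no two of which are close. The translates of $U_i/8$ centered at their features are disjoint and lie in one translate of $\frac98U_i$. The family therefore has at most $9^m$ members.

Sort the family at tolerance $\eta$, and let $z_i$ be its last element. Set $\pi x=z_i$ for every $x\in A_i$ close to $z_i$. Remove these arms to obtain $A_{i+1}$.

**Accuracy.** Let $W=\sup_{A_i}f-\inf_{A_i}f$. Since $|\theta^\top u|\le W+2\eta$ on $U_i$, close arms differ in utility by at most $W/4+3\eta$. Every arm of $A_i$ is close to a member of the family, so
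$$
f(z_i)\le\inf_{A_i}f+W/4+4\eta .
$$
Hence $g(z_i)\ge3W/4-4\eta$. For $x$ close to $z_i$, it follows that
$$
|f(x)-f(z_i)|\le\tfrac13(g(z_i)+4\eta)+3\eta\le\tfrac13g(z_i)+\Delta .
$$

**Number of steps.** Suppose that $n$ steps occur. For $i<j$, we have $U_j\subset U_i$ and $\phi(z_j)-\phi(z_i)\notin U_i/4$. The sets $\phi(z_j)+U_j/8$ are therefore pairwise disjoint. Those with $j\ge i$ lie in $\phi(z_i)+\frac98U_i$. Thus
$$
V_i:=\sum_{j=i}^n\operatorname{vol}U_j\le9^m\operatorname{vol}U_i,
\qquad\text{so}\qquad V_{i+1}\le(1-9^{-m})V_i .
$$
Since $U_1\subset[-1,1]^m$, we have $V_1\le18^m$. Also $V_n\ge(\eta/L)^m\operatorname{vol}\mathbb B$. Hence $n=O(\Lambda)$. Summing over the cells proves the lemma. ∎

## B The Ladder Test

We prove Lemma 3. Set
$$
h=\lceil\alpha^{-1}\log_2(4L)\rceil,\qquad \tau=\frac1{8h},\qquad H=16G,\qquad D_0=16(h+1)H .
$$
All measurements in this appendix have tolerance $\tau$. Write $D_+=\max\{D,0\}$.

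### B.1 Rungs

A *rung* of depth $b$ is a tuple of arms $(a,a',u,v)$. Here $[a,a']$ is a dyadic subsegment of $[x,y]$ of relative length $2^{-b}$, and
$$
f(a)\ge f(u)-\tau,\qquad f(a')\le f(v)+\tau .\tag{3}
$$
Its *weight* is $w=f(u)-f(v)$. The root $(x,y,x,y)$ has weight $D$.

To *prune* a rung, measure $(u,v)$ and discard the rung if the result is below $1$. A discarded rung has $w\le2$. A survivor has $w\ge1-\tau$, so $2\tau\le w/2$. By (3) and (F1), a survivor satisfies
$$
\tfrac12<w\le2\,(f(a)-f(a'))\le2L2^{-b\alpha}.\tag{4}
$$
In particular, no rung of depth $h$ survives.

To *split* a survivor, let $\bar a$ be the midpoint of $[a,a']$.

- If $\bar a$ beats $u$, the only child is $(\bar a,a',u,v)$.
- Otherwise, if $v$ beats $\bar a$, the only child is $(a,\bar a,u,v)$.
- Otherwise, the children are $(a,\bar a,u,\bar a)$ and $(\bar a,a',\bar a,v)$.

In each case the children satisfy (3), their weights sum to $w$, and each weight is at least $-\tau$. The positive parts of their weights therefore sum to at most $w+\tau\le(1+2\tau)w$.

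### B.2 One run

A run with capacity $N\ge1$ keeps a set $P$ of rungs and a multiplier $\lambda$. Initially $P$ contains only the root and $\lambda=1$. For $b=0,\dots,h$:

1. Prune every rung in $P$.
2. If $\lambda|P|\ge H$, stop and *accept*.
3. If $|P|>N$, *thin* $P$. Pair its members, adding a dummy of weight zero if needed. Keep one member of each pair using independent fair coins. Remove any dummy, and double $\lambda$.
4. Replace every rung by its children.

A run that never accepts *rejects*.

By induction, $|P|\le N$ after step 3 and $|P|\le2N$ at all times. Also $\lambda|P|\le2^b$ at depth $b$. Thinning preserves this last bound because, whenever it occurs, $2^b/\lambda$ is an even integer. Just before any thinning, we therefore have
$$
\lambda\le\min\{H,2^b\}/N.\tag{5}
$$

Call $\lambda\sum_Pw$ the *mass*. Splitting preserves the mass. Thinning changes it by a conditionally centered amount, whose conditional variance is at most $\lambda^2\sum_Pw^2$, evaluated before the thinning.

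**Soundness.** Let $\mu_b$ be the mass after pruning at depth $b$, held constant once the run accepts. We have $\mu_0\le D_+$. The bound on the children's positive parts gives $\mathbb E\mu_{b+1}\le(1+2\tau)\mathbb E\mu_b$. Hence
$$
\mathbb E\mu_b\le e^{1/4}D_+\le2D_+\qquad(b\le h).\tag{6}
$$
By (4), acceptance implies $\mu_h\ge H/2=8G$. If $D<G$, Markov's inequality shows that the run accepts with probability at most $1/4$. This holds for every $N$.

**Completeness.** Suppose $D\ge D_0$, and let $Y$ be the total change of mass due to thinning.

Before each pruning, $\lambda|P|\le4H$, because thinning and splitting each at most double this quantity. Each pruning therefore removes mass at most $8H$, and all prunings together remove at most $D_0/2$. A rejecting run ends with mass zero. Rejection thus implies $Y\le-D/2$.

Let $v_b=\lambda^2\sum_Pw^2$ if a thinning occurs at depth $b$, and $v_b=0$ otherwise. The thinning increments are martingale differences, so
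$$
\mathbb P(\text{reject})\le\frac4{D^2}\sum_{b<h}\mathbb Ev_b.\tag{7}
$$
Since $\min\{H,2^b\}\le H^{1-\alpha}2^{b\alpha}$, inequalities (4) and (5) give $\lambda w\le2LH^{1-\alpha}/N$ for every rung present at a thinning. By (6),
$$
\mathbb Ev_b\le4LH^{1-\alpha}D/N .
$$
The run therefore rejects with probability at most $1/4$ whenever
$$
N\ge N(D):=64hLH^{1-\alpha}/D.\tag{8}
$$

### B.3 The test and its regret

Try $N=1,2,4,\dots$, up to the first of these values that is at least $N(D_0)$. For each capacity, make $\lceil C\Lambda\rceil$ runs, and stop with FAR if a majority accept. If this never happens, answer NEAR.

There are $O(\Lambda)$ capacities, and the error bounds of B.2 hold conditionally on earlier runs. For large $C$, the Azuma–Hoeffding inequality shows that, with probability at least $1-T^{-2}$, every majority covered by those bounds is correct. On this event item 1 holds, and every capacity used satisfies
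$$
N\le1+2N(\bar D),\qquad\text{where }\bar D=\max\{D,D_0\}\lesssim S .
$$

We next bound the gaps of the arms played. A midpoint becomes the arm $u$ or $v$ of a child only if $f(\bar a)\ge f(v)-\tau$. By induction, all such arms have gap at most $G+D_++h\tau=O(\bar D)$. By (3) and (F1), a midpoint queried at depth $b$ has gap $O(\bar D)+L2^{-b\alpha}$.

At depth $b$, a run makes $O(N)$ measurements and splits at most $\min\{H,2^b\}$ rungs. Each measurement takes $\lesssim1$ duels. The total regret is therefore
$$
\lesssim(1+N(\bar D))\bar D+\max_b\min\{H,2^b\}L2^{-b\alpha}
\ \lesssim\ S+LH^{1-\alpha}\ \lesssim\ SG^{1-\alpha}.
$$

### B.4 The Matérn variant

Let $1/2\le\nu<1$ and $s=1/(1-\nu)\ge2$. Only the function $N(\cdot)$ changes.

Consider $\lambda$ and $P$ after pruning at depth $b$, with $P$ empty if the run has already stopped. A dyadic segment $I$ of depth $b$ carries at most one rung, and
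$$
\mathbb E\big[\lambda\,\mathbf 1\{I\text{ carries a rung}\}\big]\le1 .
$$
To see this, follow the ancestors of $I$. Thinning preserves the corresponding expectation, and the other steps cannot increase it.

Let $\delta_I$ be the absolute increment of $f$ across $I$. By (F3) and Hölder's inequality, $\sum_I\delta_I^s\le L^s2^{-b(s-1)}$. Together with (4), this gives
$$
\mathbb E\Big[\lambda\sum_Pw^s\Big]\le(2L)^s2^{-b(s-1)} .
$$
Interpolating between this bound and (6), again by Hölder's inequality,
$$
\mathbb E\Big[\lambda\sum_Pw^2\Big]\le(2D)^{\frac{s-2}{s-1}}(2L)^{\frac s{s-1}}2^{-b}=4D^2(L/D)^{1/\nu}2^{-b}.
$$
By (5), $\mathbb Ev_b\le4D^2(L/D)^{1/\nu}/N$. By (7), we may replace (8) with $N(D)=64h(L/D)^{1/\nu}$.

Within the horizon, the test makes $\lesssim\min\{T,1+(L/\bar D)^{1/\nu}\}$ duels. Of these, $\lesssim\min\{T,2^b\}$ are used for splitting at depth $b$. Apply the gap bounds of B.3 and the inequality $\min\{T,z\}\le T^{1-\nu}z^\nu$. The regret is $\lesssim\bar D+LT^{1-\nu}\lesssim ST^{1-\nu}$. ∎

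## C CLIMB Performance

This appendix proves the upper bounds of Theorem 1. At most $T$ ladder tests begin within the horizon. Their failures contribute $O(S)$ to the expected regret, so we may assume that all succeed.

**Step 1: elimination is safe.** Suppose $x^\star\in A$ at the start of a phase. By (1), $g(\pi x^\star)\le3\Delta/2$. Sorting then gives $g(z_1)\le2\Delta$, as Lemma 3 requires.

In step 3, the measurement for $\pi x^\star$ is at most $5\Delta/2$, so this arm is kept. Every kept representative has gap at most $6\Delta$.

In step 4, every discarded representative has gap at least $4\Delta-\Delta/2$, so $\pi x^\star$ is again kept. Every kept representative has gap at most $D_0+5\Delta/2\lesssim\Delta$.

Hence $x^\star$ survives. By (1), every surviving arm has gap $\lesssim\Delta$.

**Step 2: later phases cost $\lesssim\rho$.** Excluding ladder tests, a phase after the first has regret
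$$
\lesssim\Delta\min\{T,(S/\Delta)^p\}+\Delta\min\{T,S^p\Delta^{-p-2}\}.
$$
The first term is at most $ST^{1-1/p}$ if $p\ge1$, and at most $S$ if $p<1$. The second is at most $S^{p/(p+2)}T^{(p+1)/(p+2)}$. There are $O(\Lambda)$ phases, and the final commitment costs at most $1$.

The first phase costs $\lesssim S(S/\Delta_1)^p$, again excluding ladder tests. There are $O(\Lambda^2)$ ladder tests in total.

**Step 3: tuning.**

- On any arm set, take $\Delta_1=1/4$. No ladder test occurs, and the regret is $\lesssim\rho+S^{1+p}$.
- On the cube, take $\Delta_1=S^{p/(p+1-\alpha)}$. The regret is
$$
\lesssim\rho+S(S/\Delta_1)^p+S\Delta_1^{1-\alpha}\ \lesssim\ \rho+S^{1+\frac{p(1-\alpha)}{p+1-\alpha}} .
$$
This gives the exponent in (b), and gives $q=0$ when $\nu\ge1$.
- On the cube with Matérn $1/2\le\nu<1$, take $\Delta_1=S$ and use the variant of the test. The regret is $\lesssim\rho+ST^{1-\nu}\lesssim\rho$.

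**Step 4: short horizons.** If $T^{p/(p+1)}<S^q$, then $T\le S^{p+1}$, since $q\le p$. Run steps 1 and 2 once with $\Delta=ST^{-1/(p+1)}\ge1$, and commit to $z_1$. The regret is
$$
\lesssim S(S/\Delta)^p+\Delta T\ \lesssim\ ST^{p/(p+1)}.
$$
As $p/(p+1)=d/(d+\nu)$, this supplies the minimum in the theorem.

**Step 5: direct rewards.** Sample means estimate the unclipped difference $f(x)-f(y)$ to tolerance $\tau$ using $\lesssim1+\tau^{-2}$ plays. Take $\Delta_1=S$ and use step 3 of the algorithm in every phase. Steps 1 and 2 above give $\mathfrak R^{\rm rew}\lesssim\rho$. ∎

## D Lower Bounds

### D.1 The common term

This argument applies to both kinds of feedback. Take the bumps of (F2), and let $N_i$ count the rounds in which some played arm lies in the support of $b_i$. Under the zero utility, some $i$ has $\mathbb E_0N_i\le2T/K\le T/4$.

Only those rounds distinguish $0$ from $b_i$, and each contributes at most $2\Delta^2$ to the KL divergence. Coupling and Pinsker's inequality bound the total variation distance between the two histories by
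$$
\min\big\{\mathbb E_0N_i,\ \Delta\sqrt{\mathbb E_0N_i}\big\}.
$$
If $K\ge32T\min\{1,\Delta^2\}$, this is at most $1/4$. Then $\mathbb E_iN_i\le T/2$, and the regret under $b_i$ is at least $\Delta T$.

For a small constant $c$, both $\Delta=cST^{-1/p}$ and $\Delta=c(S^p/T)^{1/(p+2)}$ are admissible. They give the last two terms of $\rho$. The first term follows by taking $T=1$, since minimax regret is non-decreasing in $T$.

### D.2 A hedging lemma

Write $P_f(x,x')$ for the probability that $x$ wins under $f$. The next lemma uses only that this probability is determined by $f(x)$ and $f(x')$.

**Lemma 4.** *Take $B$, $\Delta$ and $K$ as in (F2). Let $f_0\in\mathcal F(S/2)$ satisfy $-\Delta\le f_0\le0$ on $\mathcal X$. Let $F$ be a random element of $\mathcal F(S)$, let $\underline g:\mathcal X\to[0,\infty)$, and let $D,R>0$. Suppose that:*

1. *under every realization of $F$, each arm $x$ has gap at least $\underline g(x)$, and $\underline g\ge D$ on $B$;*
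2. *for all arms $x,x'$,*
$$
\mathbb E\,|P_F(x,x')-P_{f_0}(x,x')|\le\frac1{8T}+\frac{\underline g(x)+\underline g(x')}{16R}.
$$

*Then the minimax regret is at least $\frac14\min\{R,\,DK/4,\,\Delta T\}$.*

*Proof.* Decreasing $R$ preserves the hypotheses, so assume $R\le DK/4$. Couple the runs under all utilities by using the same internal randomness and the same uniform variable for the outcome of each round. Draw $F$ independently of these variables.

Along the run under $f_0$, put
$$
C_t=\sum_{j\le t}\frac{\underline g(x_j)+\underline g(x_j')}2 .
$$
Let $t_0$ be the first round with $C_t>R$, or $T+1$ if there is none.

*Case 1: $\mathbb P(t_0\le T)\ge1/2$.* The event $\{t<t_0\}$ is determined before the outcome of round $t$, and the $f_0$-run is independent of $F$. By hypothesis 2, the probability that $F$ would change any outcome before $t_0$ is at most
$$
\frac T{8T}+\frac{2R}{16R}=\frac14 .
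$$
With probability at least $1/4$, therefore, $t_0\le T$ and the run under $F$ plays the same pairs through round $t_0$. Its regret then exceeds $R$.

*Case 2: $\mathbb P(t_0\le T)<1/2$.* When $C_T\le R$, the $f_0$-run plays at most $2R/D\le K/2$ arms in $B$. For a uniformly random $i$, it therefore misses the support of $b_i$ with overall probability at least $1/4$.

On that event, the run under $f_0+b_i$ is identical. All its arms have utility at most $0$, while the optimum is at least $\Delta$. Its regret is at least $\Delta T$. ∎

### D.3 Disconnected arm sets

Write $\mathcal X=\mathcal X_0\cup\mathcal X_1$ with disjoint non-empty compact parts, where $\mathcal X_1$ contains a ball $B$. Fix a smooth, compactly supported $\chi$ equal to $0$ on $\mathcal X_0$ and $1$ on $\mathcal X_1$. Put $c_3=\min\{c_1,1/(2\|\chi\|)\}$.

If $\log(8T)>c_3S$, then $S^{1+p}\lesssim S$, and D.1 suffices. Otherwise, take
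$$
\Delta=\max\{\log(8T),\,c_3ST^{-1/(p+1)}\},\qquad f_0=-\Delta\chi,\qquad F=-c_3S\chi,\qquad \underline g=c_3S\chi .
$$

A duel within one part is a fair coin under both utilities. In a duel across the parts, the arm in $\mathcal X_0$ wins with probability at least $1-1/(8T)$ under both. Lemma 4 therefore applies with $D=c_3S$ and every $R$. Since
$$
\Delta T\gtrsim ST^{p/(p+1)},\qquad DK\gtrsim S\min\{S^p,T^{p/(p+1)}\},
$$
case (a) follows together with D.1.

### D.4 The random staircase

Consider the Hölder class with $\nu<1$ on the cube. Fix a ball $B$ in the part of the cube where the first coordinate $x_1$ exceeds $1/2$. Set
$$
\Delta=c_1\max\{S^{p/(p+1-\nu)},\ ST^{-1/(p+1)}\}.
$$
We have $p(1+\nu)=p+d>p+1-\nu$. Hence $\Delta\ge2$ and $\Delta^{1+\nu}\ge S$ for all $S$ above a constant. For smaller $S$, D.1 already proves the claim.

Let $M$ be the power of two in $[\Delta,2\Delta)$, and define
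$$
n=\lceil\nu\log_2M\rceil,\qquad \ell=\frac1{4nM},\qquad J=\frac S{24nM^\nu}.
$$
Then $2^{n-1}<M^\nu\le2^n$ and $J\le\Delta/4$.

**Construction.** Divide $[1/4,1/2)$ into $n$ equal *blocks*, numbered $0,\dots,n-1$ from the left. Divide each block into $M$ *slots* of length $\ell$. In block $j$, form $2^j$ equal groups of consecutive slots, and make one uniformly random slot in each group *active*.

Let $\Psi:\mathbb R\to\mathbb R$ be the continuous function that vanishes to the left of $1/4$, rises linearly by $J$ across each active slot, and is otherwise locally constant. Put
$$
f_0(x)=-\Delta\min\{1,\max\{0,x_1\}\},\qquad F(x)=f_0(x)-\Psi(x_1).
$$

**Membership in the class.** The norm of $f_0$ is at most $\Delta\le S/2$. Also $0\le\Psi\le2^nJ\le S/12$. Consider an interval of length $\delta$.

- If $\delta\le\ell$, the increase of $\Psi$ is at most $J(\delta/\ell)^\nu\le4nM^\nu J\delta^\nu$.
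- If $\ell<\delta\le1$, the interval overlaps at most $2+4nM^\nu\delta$ groups. The increase is at most
$$
J\big(2(\delta/\ell)^\nu+4nM^\nu\delta^\nu\big)\le12nM^\nu J\delta^\nu=\tfrac S2\delta^\nu .
$$
- If $\delta>1$, the bound $\Psi\le S/12$ suffices.

Thus $\Psi$ has norm at most $S/2$, and $F\in\mathcal F(S)$.

**Hypothesis 1.** Define
$$
\underline g(x)=\begin{cases}0,&x_1<1/4,\\ 2^jJ,&x_1\text{ in block }j,\\ 2^nJ,&x_1\ge1/2.\end{cases}
$$
The maximum of $F$ is $0$. In block $j$, the gap is at least $\Delta/4+(2^j-1)J\ge2^jJ$. The same calculation with $j=n$ applies when $x_1\ge1/2$. We may therefore take $D=2^nJ\ge S/(24n)$.

**Hypothesis 2.** By symmetry, assume $x_1\le x_1'$. If $\Delta(x_1'-x_1)\ge\log(8T)$, then $x$ wins with probability at least $1-1/(8T)$ under both $f_0$ and $F$, because $\Psi$ is non-decreasing.

Otherwise, $[x_1,x_1']$ meets the interiors of at most $2+8n\log(8T)$ slots. Such a slot, lying in block $j$, is active with probability
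$$
\frac{2^j}M\le\frac{\underline g(x')}{JM}.
$$
If none of them is active, the two win probabilities coincide. Hypothesis 2 therefore holds with
$$
R=\frac{JM}{16(2+8n\log(8T))}\ \gtrsim\ S\Delta^{1-\nu}.
$$

**Conclusion.** Let $q=p(1-\nu)/(p+1-\nu)$, which is the exponent in (b). Our choice of $\Delta$ gives
$$
R\gtrsim S^{1+q},\qquad DK\gtrsim S\min\{S^q,T^{p/(p+1)}\},\qquad \Delta T\gtrsim ST^{p/(p+1)} .
$$
Lemma 4 and D.1 prove the lower bound in (b). In case (c), D.1 alone suffices. This completes the proof of Theorem 1. ∎

### D.5 Proof of Corollary 1

For the Bradley–Terry annotator, apply case (c) to $\beta f$ with $S=\beta$, and divide the regret by $\beta$. The last term of $\rho/\beta$ equals $1$.

For the exact annotator, fix a smooth, compactly supported $\chi$ equal to $x_1$ on the cube. Take $B\subset\{x_1>1/2\}$ and define $c_3$ as in D.3. With $S=1$, set
$$
\Delta=c_3T^{-1/(p+1)},\qquad f_0=-\Delta\chi,\qquad F=-c_3\chi,\qquad\underline g(x)=c_3x_1 .
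$$
The two utilities produce the same comparisons. Lemma 4 applies with $D=c_3/2$ and every $R$, giving regret $\Omega(T^{p/(p+1)})$.

For the matching upper bound, compression and sorting use only signs, so one exact comparison can replace each measurement. At accuracy $\Delta=T^{-1/(p+1)}$, they find an arm with gap at most $2\Delta$ in $\lesssim\Delta^{-p}$ rounds. Committing to this arm gives regret $\lesssim T^{p/(p+1)}$. ∎
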